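\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\BC}{\mathbb C}
\newcommand{\FS}{\mathfrak S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ncrk}{ncrk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\E}{\mathbb E}

\begin{document}
\title{Equations of least degree for border rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $d(n,r)$ be the least degree of a nonzero polynomial vanishing on the complex $n\times n\times n$ tensors of border rank at most $r$. We determine its asymptotics as $n\to\infty$ and $r/n\to\rho$, for every $\rho>0$ outside a sequence of rational numbers increasing to $2$. For such $\rho<2$ the ratio $d(n,r)/r$ tends to an integer. This integer is described by spaces of skew-symmetric matrices of bounded rank, and it is attained by Pfaffians. For $\rho\ge2$ the ratio tends to infinity. As a consequence, for fixed $0<\eps<1/2$ and large $n$, the least degree of an equation for border rank $(2-\eps)n$ is $2^{\Theta(1/\eps)}n$. The lower bounds make no assumption on the form of the equations.
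\end{abstract}
\maketitle

\section{Introduction}

To prove a lower bound on border rank with a polynomial, one first has to know in which degree to look. We answer this question asymptotically when the border rank is proportional to the dimension.

\subsection{Border rank and its equations}

Let $\sigma_r\subset\BC^n\ot\BC^n\ot\BC^n$ be the closure of the set of sums of $r$ tensors of the form $a\ot b\ot c$. Its points are the tensors of \emph{border rank} at most $r$. An \emph{equation} for $\sigma_r$ is a nonzero homogeneous polynomial vanishing on it. We write $d(n,r)$ for the least degree of an equation. It is classical that $d(n,r)\ge r+1$, see \cite{LM}.

Hauenstein, Ikenmeyer and Landsberg \cite{HIL} discovered by computer that the truth can be much larger. For instance they found $d(4,6)=19$, on the way to a new proof that $2\times2$ matrix multiplication has border rank seven.

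\subsection{Spaces of matrices}

For a linear space $\cM\subset\operatorname{Hom}(E,E')$, let $\rk\cM$ be the largest rank of an element of $\cM$. The \emph{noncommutative rank} of $\cM$ is
\begin{equation}\label{eq:ncrk}
\ncrk\cM=\min_{Q\subset E}\,(\codim Q+\dim\cM Q),
\end{equation}
where $Q$ runs over subspaces and $\cM Q$ is the span of all $MQ$ with $M\in\cM$. It is the rank of the associated matrix of linear forms over the free skew field, and $\rk\cM\le\ncrk\cM\le2\rk\cM$ \cite{FR}. Moreover, by \cite{IQS} (see also \cite[Lemma 1.8]{DM}),
\begin{equation}\label{eq:blowup}
\ncrk\cM=\lim_{N\to\infty}\tfrac1N\rk(\cM\ot\BC^{N\times N}).
\end{equation}

We call a space \emph{tripartite} if it consists of the skew-symmetric matrices
\begin{equation}\label{eq:tri}
\Omega(a,b,c)=\begin{pmatrix}0&Z(c)&Y(b)\\-Z(c)^T&0&X(a)\\-Y(b)^T&-X(a)^T&0\end{pmatrix},
\end{equation}
where $X,Y,Z$ are matrices of linear forms in three disjoint sets of variables. The sizes of the blocks and the numbers of variables are arbitrary. Put $\rho_0=0$, and for integers $\kappa\ge1$ put
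\[
\rho_\kappa=\max\Big\{\frac{\ncrk\cM}{\rk\cM}\ \Big|\ \cM\text{ tripartite},\ 0<\rk\cM\le2\kappa\Big\}.
\]
This is a nondecreasing sequence of rational numbers. It does not involve $n$.

\subsection{Results}\label{sec:results}

Our main result says that in the limit $d(n,r)/r$ is a step function of $r/n$ with integer values, whose steps occur at the numbers $\rho_\kappa$.

\begin{theorem}\label{thm:main}
Let $n\to\infty$ and $r/n\to\rho\in(0,\infty)$, and let $\kappa\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $\rho<\rho_\kappa$, then $d(n,r)\le\kappa r+1$ for all large $n$.
\item[(ii)] If $\rho>\rho_\kappa$, then $d(n,r)\ge(\kappa+1-o(1))\,r$.
\end{enumerate}
In particular, $d(n,r)/r\to\kappa$ whenever $\rho_{\kappa-1}<\rho<\rho_\kappa$.
\end{theorem}

The equations in (i) are explicit Pfaffians. The substance of the theorem is (ii): away from the steps, no polynomial of any kind has asymptotically smaller degree than these Pfaffians. The following estimates locate the steps.

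\begin{proposition}\label{prop:steps}
We have $\rho_1=\rho_2=3/2$, and $\rho_\kappa\ge2-\frac1{p+1}$ whenever $\kappa\ge\binom{2p}p$. There is an absolute constant $c>0$ with $\rho_\kappa\le2-c/\log(4\kappa)$ for all $\kappa\ge1$.
\end{proposition}

Together these statements give:
\begin{itemize}
\item The least degree at least triples as $r/n$ crosses $3/2$. It equals $r+1$ for large $n$ if $\rho<3/2$, and it lies between $(3-o(1))r$ and $6r+1$ if $3/2<\rho<5/3$.
\item There is an absolute constant $c'>0$ such that, for $0<\eps<1/2$, $r=\lfloor(2-\eps)n\rfloor$ and $n$ large in terms of $\eps$,
\begin{equation}\label{eq:exp}
2^{c'/\eps}\,r\ \le\ d(n,r)\ \le\ 4^{1/\eps}\,r+1 .
\end{equation}
The upper bound comes from Koszul flattenings. Their exponential cost in $1/\eps$ is therefore shared by all equations. In particular it is paid by any polynomial showing that $m\times m$ matrix multiplication, for large $m$, has border rank greater than $(2-\eps)m^2$.
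\item If $\rho\ge2$, then $d(n,r)/r\to\infty$. This includes the case $r=2n-2$.
\end{itemize}

Here is an outline of the proof of (ii). We encode an equation of degree $d=O(n)$ as a vector acted on by three copies of the symmetric group $\FS_d$. The long rows of its three Young diagrams become commuting variables, and the long columns become anticommuting variables. We then pass to the leading term of the equation along a slightly smaller secant variety. An eigenvalue estimate shows that, in the directions not yet differentiated, only the long rows and columns matter. In the limit those directions are described by a single cubic form in the new variables, and this form turns out to be a tripartite space. Finally, since no column has more than $n$ boxes, the noncommutative rank of this space is at least about $r/n$ times its rank.

\subsection{Other work on equations}

The only lower bound for $d(n,r)$ valid for all large $n$ that we know of in the literature is $r+1$. The equations of B\"urgisser and Ikenmeyer \cite{BI} attain it up to $r\approx3n/2$, so the first step in Theorem~\ref{thm:main} is not new. The Koszul flattenings of Landsberg and Ottaviani \cite{LO} give equations up to $r=2n-O(1)$ \cite{La,DM,Lov}. Their description by noncommutative rank is due to Derksen and Makam \cite{DM}, and Section~\ref{sec:pf} is a three-sided version of that description. Kumar and Volk \cite{KV} show that $d(n,r)\le n^4$ for $r\le n^2/300$. Kaski and Micha\l ek \cite{KM} draw attention to the growth of $d(n,r)$ observed in \cite{HIL} and connect it with asymptotic rank.

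The published barriers concern equations of a prescribed form, namely minors of a matrix that depends linearly on the tensor \cite{EGOW,Buc}. Lovitz \cite{Lov} proves that this method cannot go beyond $r=2n-2$. These results say nothing about general polynomials. Indeed, Dole\v z\'alek and Micha\l ek \cite{DoM} give explicit equations that do not vanish on the corresponding cactus variety.

\section{Pfaffians}\label{sec:pf}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose a tripartite space $\cM$ of rank $2\kappa'\le2\kappa$ with $\ncrk\cM>2\kappa'\rho$. We may assume that each of its three sets of variables has $q$ elements. Write $\Omega=\sum_\alpha y_\alpha(M_\alpha-M_\alpha^T)$, where $y_\alpha$ runs over the $3q$ variables and $M_\alpha$ is supported in the appropriate upper block of \eqref{eq:tri}.

Let $N=\lfloor(n-q)/2\rfloor$. To a tensor $T$ we attach $3q$ matrices $T_\alpha$ of size $2N\times2N$. For the $s$-th variable of the first, second or third set, the $(i,j)$ entry of $T_\alpha$ is $T_{s,q+i,q+j}$, $T_{q+i,s,q+j}$ or $T_{q+i,q+j,s}$, respectively. Define the skew-symmetric matrix
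\[
\Phi(T)=\sum_\alpha\big(M_\alpha\ot T_\alpha-M_\alpha^T\ot T_\alpha^T\big).
\]
Suppose $T=a\ot b\ot c$. Let $y$ consist of the first $q$ coordinates of $a,b,c$, and let $\hat a,\hat b,\hat c$ be the columns formed by their next $2N$ coordinates. Then $\Phi(T)=\Gamma\,\Omega(y)\,\Gamma^T$ with $\Gamma=\operatorname{diag}(I\ot\hat a,I\ot\hat b,I\ot\hat c)$. Hence $\Phi$ has rank at most $2\kappa'r$ on $\sigma_r$.

The matrices $T_\alpha$ involve disjoint entries of $T$, so we may take $T_\alpha=\left(\begin{smallmatrix}0&Y_\alpha\\Y_\alpha^T&0\end{smallmatrix}\right)$ with generic $Y_\alpha\in\BC^{N\times N}$. By \eqref{eq:blowup},
\[
\rk\Phi(T)=2\rk\sum_\alpha(M_\alpha-M_\alpha^T)\ot Y_\alpha=(\ncrk\cM-o(1))\,n,
\]
which exceeds $2\kappa'r$ for large $n$. So some principal Pfaffian of $\Phi$ of size $2\kappa'r+2$ is an equation for $\sigma_r$. Its degree is $\kappa'r+1$.
\end{proof}

\begin{example}\label{ex:skew}
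The space of all skew-symmetric $3\times3$ matrices is tripartite. It has rank $2$ and noncommutative rank $3$, so $\rho_1\ge3/2$.
\end{example}

\begin{example}\label{ex:koszul}
Take $Y=Z=0$, and let $X(a)\colon\Lambda^p\BC^{2p+1}\to\Lambda^{p+1}\BC^{2p+1}$ be the wedge product with $a$. The space of matrices $X(a)$ has rank $\binom{2p}p$ and noncommutative rank $\binom{2p+1}p$ \cite[Theorem 1.15]{DM}. Both numbers double in \eqref{eq:tri}. Thus $\rho_\kappa\ge\frac{2p+1}{p+1}$ for $\kappa\ge\binom{2p}p$.
\end{example}

\section{From a polynomial to a space of matrices}\label{sec:main}

This section proves the following converse to the construction above.

\begin{proposition}\label{prop:inverse}
Let $r/n\to\rho>1$, and suppose that $\sigma_r$ has an equation of degree at most $Kn$ for infinitely many $n$. Then for every $0<\eps<(\rho-1)/3$ there is a nonzero tripartite space $\cM$ with
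\[
\rk\cM\le\frac{2K}{\rho-3\eps},\qquad\ncrk\cM\ge(\rho-3\eps)\rk\cM .
\]
\end{proposition}

Theorem~\ref{thm:main}(ii) follows. Indeed $\rho>\rho_\kappa>1$, and if (ii) failed we could take $K<(\kappa+1)\rho$. For small $\eps$ the even number $\rk\cM$ would be at most $2\kappa$, while $\ncrk\cM/\rk\cM>\rho_\kappa$. This contradicts the definition of $\rho_\kappa$.

Throughout the section $\rho,K,\eps$ are fixed, and we pass freely to subsequences of $n$.

\subsection{Remarks on the symmetric group}

Write $[\lambda]$ for the irreducible module with Young diagram $\lambda$, and $\FS_I$ for the permutations of a set $I$. The \emph{$\FS_I$-types} of a vector are the diagrams occurring in the $\FS_I$-module that it generates. The content of the box in row $i$ and column $j$ is $j-i$. The sum of all transpositions acts on $[\lambda]$ by the sum of the contents of $\lambda$.

For $l\notin I$, the Jucys--Murphy element $\sum_{i\in I}(i\,l)$ commutes with $\FS_I$. Its eigenvalues on vectors of $\FS_I$-type $\pi$ are contents of boxes that can be added to $\pi$; see \cite{OV}. Consequently, in any unitary module,
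\begin{equation}\label{eq:JM}
\Big\langle x,\sum_{i\in I}(i\,l)x\Big\rangle\ge-h\|x\|^2\quad\text{if all $\FS_I$-types of $x$ have at most $h$ rows.}
\end{equation}

We work in tensor products $H_A\ot H_B\ot H_C$ of three unitary $\FS_d$-modules. A superscript $F\in\{A,B,C\}$ indicates the factor on which an operator acts. Elements of $[d]=\{1,\dots,d\}$ are called \emph{positions}. For $S\subset[d]$, let $\Pi^F_S$ be the average over $\FS_S^F$, and let $\Pi_S=\Pi_S^A\Pi_S^B\Pi_S^C$. Call a vector $v$ \emph{$r$-null} if it is nonzero, fixed by the diagonal $\FS_d$, and satisfies
\[
\Pi_{S_1}\cdots\Pi_{S_r}v=0
\]
for every partition of $[d]$ into $r$ possibly empty sets. Part (a) of the next lemma restates the multi-prolongation criterion of \cite{LM}.

\begin{lemma}\label{lem:null}
{\rm(a)} An equation of degree $d$ for $\sigma_r$ yields an $r$-null vector in some $[\lambda^A]\ot[\lambda^B]\ot[\lambda^C]$, where each diagram has $d$ boxes and at most $n$ rows.

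{\rm(b)} Suppose $[\lambda^A]\ot[\lambda^B]\ot[\lambda^C]$ contains an $r$-null vector, and let $\mu^A\subset\lambda^A$ be a diagram with $j<r$ fewer boxes. Then $[\mu^A]\ot[\mu^B]\ot[\mu^C]$ contains an $(r-j)$-null vector for some $\mu^B\subset\lambda^B$ and $\mu^C\subset\lambda^C$.
\end{lemma}

\begin{proof}
(a) The polarization of the equation vanishes on $x_1^{\ot k_1}\ot\cdots\ot x_r^{\ot k_r}$ for all rank one tensors $x_s$ and all $k_1+\dots+k_r=d$. The $k$-th powers of rank one tensors span $(S^k\BC^n)^{\ot3}$, so the polarization is $r$-null. By Schur--Weyl duality it has a nonzero component in an irreducible $\FS_d^3$-module of the stated form, and this component is $r$-null.

(b) Putting the last $j$ positions in singletons shows that the given vector $v$ is $(r-j)$-null for $\FS_{d-j}$. As a nonzero $\FS_d$-map $([\lambda^B]\ot[\lambda^C])^*\to[\lambda^A]$, the vector $v$ is surjective. So its projection to $[\mu^A]\ot[\lambda^B]\ot[\lambda^C]$ is nonzero. Take a nonzero irreducible component for $\FS_{d-j}^3$.
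\end{proof}

\subsection{First step: labels}

Start with the diagrams of Lemma~\ref{lem:null}(a), and let $\lambda$ be any one of the three. We may assume that $\lambda_i/n\to\alpha_i$ and $\lambda_i'/n\to\beta_i$ for every $i$, where $\lambda'$ is the transpose. Both $\sum\alpha_i$ and $\sum\beta_i$ are at most $K$. Fix $q\ge1$ such that $\sum_{i>q}(\alpha_i+\beta_i)<\eps/3$ for all three diagrams.

Consider the region formed by the first $q$ rows, the first $q$ columns and the $h\times h$ square in the corner. The number of boxes of $\lambda$ outside this region is at most
\[
\sum_{i>q}\big((\lambda_i-h)_++(\lambda'_i-h)_+\big).
\]
If $h=\lceil\delta n\rceil$ with $\delta>0$ fixed, only indices $i\le K/\delta$ contribute, so this sum is less than $\eps n/3$ for large $n$. Letting $\delta\to0$ slowly, we obtain the same bound with some $h=o(n)$.

Apply Lemma~\ref{lem:null}(b) to each factor in turn, deleting the boxes outside the region. We obtain an $(r-\lceil\eps n\rceil)$-null vector $v$ whose three diagrams lie in the region and have at most $n$ rows. From now on $d\le Kn$ denotes their size.

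Let $U=U_+\oplus U_-\oplus U_\infty$, with summands of dimensions $q,q,h$. Fix an orthonormal basis adapted to this decomposition and call its elements \emph{labels}. Those in $U_+\oplus U_-$ are \emph{principal}, and those in $U_\infty$ are \emph{spare}. We regard $U_-$ as odd and the other two summands as even. All permutations and regroupings of tensor factors below follow the sign rule: moving one odd vector past another costs a factor $-1$. These operations are unitary.

Let $\lambda$ be one of the diagrams of $v$. Let $\lambda^0$ be its part in the first $q$ rows and first $q$ columns. The remainder is a translate of a diagram $\lambda^\infty$ contained in an $h\times h$ square, so $[\lambda]$ occurs in $\Ind([\lambda^0]\boxtimes[\lambda^\infty])$. By the hook theorem of Berele and Regev \cite{BR}, $[\mu]$ occurs in $(U_+\oplus U_-)^{\ot|\mu|}$ if and only if $\mu_{q+1}\le q$. This applies to $\lambda^0$, and $[\lambda^\infty]$ occurs in a tensor power of $U_\infty$. Hence the induced module embeds in $U^{\ot d}$, with $[\lambda^\infty]$ carried by the spare labels.

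We use these embeddings to place $v$ in $(U^A)^{\ot d}\ot(U^B)^{\ot d}\ot(U^C)^{\ot d}$, where each $U^F$ is a copy of $U$. Let $e_i^F$ be the projection onto the vectors whose $F$-label at position $i$ is spare, and let $f_i^F=1-e_i^F$. Every vector $x$ in the $\FS_d^3$-module generated by $v$ has the following properties, for all $F$ and all $I\subset[d]$.
\begin{enumerate}
\item[(P1)] The $\FS_I^F$-types of $x$ have at most $n$ rows.
\item[(P2)] The $\FS_I^F$-types of $\big(\prod_{i\in I}e_i^F\big)x$ have at most $h$ rows and at most $h$ columns.
\end{enumerate}
Applying an operator that commutes with $\FS_I^F$ creates no new types. We use this repeatedly for projections that prescribe labels.

\subsection{Second step: blocks}

Let $t_0=r-2\lceil\eps n\rceil$. Choose disjoint sets $S_1,\dots,S_{t_0}\subset[d]$, called \emph{blocks}, of largest total size subject to
\[
w:=\Pi_{S_1}\cdots\Pi_{S_{t_0}}v\ne0 .
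\]
Scale $v$ so that $\|w\|=1$. Let $D$ be the set of remaining positions, which we call \emph{free}, and let $m=|D|$. Then $m>\eps n$. Otherwise the blocks and the free singletons would form a partition with at most $r-\lceil\eps n\rceil$ parts. The vector $w$ is fixed by each $\FS_{S_s}^F$ and by the diagonal $\FS_D$.

Fix a block $S=S_s$ and a free position $l$. Let $v'$ be the result of applying all the other block projections to $v$. By maximality, $\Pi_{S\cup l}v'=0$. Since $v'$ is fixed by the diagonal $\FS_{S\cup l}$, symmetrizing it in two factors also symmetrizes it in the third. Therefore
\begin{equation}\label{eq:rel}
\Pi^B_{S_s\cup l}\Pi^C_{S_s\cup l}w=0,\quad\text{equivalently}\quad(1+J_{s,l}^B)(1+J_{s,l}^C)w=0,
\end{equation}
where $J_{s,l}=\sum_{i\in S_s}(i\,l)$. The same holds for the other two pairs of factors.

Put $k=\lceil K/\eps\rceil$. At most $\eps n$ blocks have more than $k$ elements. Number the others $S_1,\dots,S_t$, so that
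\begin{equation}\label{eq:t}
t\ge(\rho-3\eps-o(1))\,n .
\end{equation}

\subsection{Third step: spare labels are rare}

Let $V=U^A\ot U^B\ot U^C$. Let $V_0\subset V$ be spanned by the triples of principal labels containing an even number of odd labels. The dimension of $V_0$ does not depend on $n$.

\begin{lemma}\label{lem:rare}
For $l\in D$, the projection of $w$ onto the vectors whose factor at position $l$ lies in $V_0$ has norm $1-o(1)$.
\end{lemma}

\begin{proof}
Write $\langle X\rangle=\ip w{Xw}$, and put
\[
N=\sum_{l\in D}\langle e_l^A\rangle,\qquad N_B=\sum_{l\in D}\langle e_l^Af_l^B\rangle,\qquad N_C=\sum_{l\in D}\langle e_l^Af_l^C\rangle .
\]
The main point is that $N=o(n)$. By \eqref{eq:rel},
\begin{equation}\label{eq:sum}
0=tN+\sum_{s\le t}\sum_{l\in D}\Big(\langle e_l^AJ_{s,l}^B\rangle+\langle e_l^AJ_{s,l}^C\rangle+\langle e_l^AJ_{s,l}^BJ_{s,l}^C\rangle\Big).
\end{equation}

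\emph{The product term.} Fix $i\in S_s$. Invariance of $w$ under $\FS_{S_s}^B\times\FS_{S_s}^C$ gives
\[
\langle e_l^AJ^B_{s,l}J^C_{s,l}\rangle=|S_s|^2\,\langle e_l^A(i\,l)^B(i\,l)^C\rangle .
\]
Decompose $w=\sum_Iw_I$ according to the set $I$ of free positions with a spare $A$-label. Operators on the $B$ and $C$ factors respect this orthogonal decomposition. Each $w_I$ is fixed by the diagonal $\FS_I$. Its types for the action $\sigma\mapsto\sigma^B\sigma^C$ of $\FS_I$ are therefore its $\FS_I^A$-types, which have at most $h$ rows. By \eqref{eq:JM}, the product terms contribute at least $-tk^2h$ to \eqref{eq:sum}.

\emph{The terms with $J^B$.} Let $S=S_1\cup\dots\cup S_t$. We must estimate the sum of $\langle e_l^A(i\,l)^B\rangle$ over $i\in S$ and $l\in D$. Omitting the superscript $B$, split
\[
(i\,l)=(i\,l)f_if_l+(i\,l)e_ie_l+(i\,l)f_ie_l+(i\,l)e_if_l .
\]

For the first piece, fix $l$. Decompose $e_l^Af_lw$ according to the set $I\subset S$ of positions with a principal $B$-label. The operator $\sum_{i\in S}(i\,l)f_if_l$ respects this decomposition and acts as $\sum_{i\in I}(i\,l)$. By (P1) and \eqref{eq:JM}, the first piece contributes at least $-nN_B$ in total.

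For the second piece, fix $i$. Decompose $e_iw$ according to the set of free positions whose $A$-label and $B$-label are both spare. By (P2) and \eqref{eq:JM}, the sum over $l$ is at least $-h$. So the second piece contributes at least $-dh$.

The last two pieces are adjoint to each other, so it suffices to bound the third. Fix $i$ and a principal $B$-label $\beta$. Let $p_j$ be the projection prescribing the label $\beta$ at position $j$. With $w_I$ as in the product term, put $x=p_iw_I$. We claim that
\begin{equation}\label{eq:cross}
\Big\|\sum_{l\in I}(i\,l)e_lx\Big\|^2\le m(h+1)\|x\|^2 .
\end{equation}
Expand the square. The diagonal terms total at most $m\|x\|^2$. For $l\ne l'$, only the part $p_{l'}e_lx$ of $e_lx$ contributes to $\ip{e_{l'}x}{(i\,l')(i\,l)e_lx}$, because $x$ has the label $\beta$ at $i$. On this part $(i\,l')(i\,l)=(l\,l')(i\,l')$ acts as $\pm(l\,l')$, where the sign is given by the parity of $\beta$. So the off-diagonal terms total $\pm\ip x{\Theta x}$, where
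\[
\Theta=\sum_{l,l'\in I,\ l\ne l'}(l\,l')\,p_{l'}e_l .
\]

The self-adjoint operator $\Theta$ preserves the set $Z\subset I$ of positions whose $B$-label is either $\beta$ or spare. For fixed $Z$, property (P2) places the corresponding component of $x$ in a sum of $\FS_Z$-modules $\Ind([\pi]\boxtimes\chi)$. Here $\pi$ fits in an $h\times h$ square and is carried by the spare labels, while $\chi$ is the trivial or sign character on the $j\le m$ positions labelled $\beta$. The operator $\Theta$ is the sum of all transpositions of $Z$, minus those among the spare positions, minus those among the positions labelled $\beta$.

Suppose $\chi$ is trivial. By Pieri's rule, each eigenvalue of $\Theta$ is the total content of a horizontal strip of $j$ boxes added to $\pi$, minus $\binom j2$. The $u$-th box of the strip from the left lies in one of the columns $u,\dots,u+h$ and in one of the rows $1,\dots,h+1$. Its content thus differs from $u-1$ by at most $h$, and the eigenvalue has absolute value at most $jh$. For the sign character, transpose the diagrams. This proves \eqref{eq:cross}.

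Summing over the orthogonal components $w_I$, then over the $2q$ labels $\beta$ and over $i$, we find that the last two pieces contribute at most $4qd\sqrt{m(h+1)}$ in absolute value. The terms with $J^C$ are estimated in the same way. Since $d,m,t=O(n)$ and $h=o(n)$, equation \eqref{eq:sum} gives
\begin{equation}\label{eq:N}
tN\le n(N_B+N_C)+o(n^2).
\end{equation}

\emph{Conclusion.} Fix principal labels $\beta$ and $\gamma$ and a set $I\subset D$. Consider the component of $w$ in which every position of $I$ has a spare $A$-label, the $B$-label $\beta$ and the $C$-label $\gamma$. It is fixed by the diagonal $\FS_I$, and $\FS_I^B$ and $\FS_I^C$ act on it by characters. So $\FS_I^A$ acts by the trivial or sign character, and by (P2) the component vanishes if $|I|>h$. It follows that $\sum_{l\in D}\langle e_l^Af_l^Bf_l^C\rangle\le4q^2h$, and hence $N_B+N_C\le N+4q^2h$. Now \eqref{eq:N} gives $(t-n)N\le o(n^2)$. Since $\rho-3\eps>1$, inequality \eqref{eq:t} yields $N=o(n)$.

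The same argument applies to spare $B$-labels and spare $C$-labels. Finally, in the support of $w$, two free positions never carry the same triple of labels containing an odd number of odd labels. Indeed, their diagonal transposition would act by $-1$. So at most $(2q)^3$ free positions carry principal triples outside $V_0$. The lemma follows because $m>\eps n$ and $w$ is fixed by the diagonal $\FS_D$.
\end{proof}

\subsection{Fourth step: passing to the limit}

Let $W=U_-^A\oplus U_-^B\oplus U_-^C$. Call a subspace of $W$ or $W^*$ \emph{graded} if it is a sum of subspaces of the three summands. Let $y$ denote the $3q$ even principal labels, regarded as commuting variables, and put
\[
\cR_0=\BC[y]\ot\Lambda W .
\]
Multiplying the three labels of a triple identifies $V_0$ with a subspace of $\cR_0$. We give $\cR_0$ the inner product in which monomials are orthogonal and the squared norm of a monomial is the product of the factorials of its exponents. Let $\cF\subset\cR_0$ be the finite-dimensional space of elements of degree at most $3k$.

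For a subspace $W'\subset W$, let $\nu_{W'}$ act as multiplication by $i$ on $\BC[y]\ot\Lambda^iW'\ot\Lambda W''$, where $W''$ is the orthogonal complement of $W'$. Write $\partial_\alpha$ for the left derivative with respect to a principal label $\alpha$.

\begin{lemma}\label{lem:limit}
There are a nonzero $\xi\in V_0$ and a positive semidefinite operator $\omega$ of trace one on $\cF$ such that:
\begin{enumerate}
\item[(a)] $(\partial_\alpha\xi)\,f=0$ for every principal label $\alpha$ and every $f\in\im\omega$;
\item[(b)] $\tr(\omega\nu_{W'})\le\dim W'/(\rho-3\eps)$ for every graded $W'\subset W$;
\item[(c)] $\tr(\omega\nu_W)\le2K/(\rho-3\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cR=\cR_0\ot\cR_\infty$, where $\cR_\infty$ is the polynomial ring in the spare labels with the analogous inner product. Regroup the tensor factors of $w$ by free positions and by blocks. Each free position gives a factor $V$.

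On a block $S_s$ the vector $w$ is symmetric in each of $A,B,C$. Multiplying out the labels of the block embeds this symmetric part in $\cR$, and the embedding is $(|S_s|!)^{3/2}$ times an isometry. We rescale it to an isometry. Multiplication factors through symmetrization, so \eqref{eq:rel} and its two analogues imply that $w$ is killed by each map
\begin{equation}\label{eq:mult}
V\ot\cR\to\cR,\qquad\zeta\ot f\mapsto(\partial_\alpha\zeta)\,f,
\end{equation}
applied to a free position and a block. Each such map is a composition of projections and rescaled isometries. For $s\le t$ its norm is therefore bounded in terms of $k$ alone.

The next argument is the usual proof of the quantum de Finetti theorem, as in \cite{CKMR}. For a unit vector $\xi\in V_0$, let $w_j(\xi)$ be the contraction of $w$ with $\xi^{\ot j}$ in the first $j$ free positions. Let $\pi_j$ be the squared norm of the projection of $w$ onto $V_0^{\ot j}$ in those positions. That projection is a symmetric tensor in the ordinary sense, because $V_0$ is even. By Schur's lemma, the average of $\|w_j(\xi)\|^2$ over the unit sphere of $V_0$ is $\pi_j/\dim S^jV_0$.

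By Lemma~\ref{lem:rare} we may let $j\to\infty$ so slowly that $j<m$ and $\pi_{j+1}\to1$. Also $\dim S^jV_0/\dim S^{j+1}V_0\to1$. Hence there are unit vectors $\xi_n\in V_0$ with $w_j(\xi_n)\ne0$ and $\|w_{j+1}(\xi_n)\|/\|w_j(\xi_n)\|\to1$. In other words,
\[
\frac{w_j(\xi_n)}{\|w_j(\xi_n)\|}=\xi_n\ot u_n+o(1),\qquad u_n=\frac{w_{j+1}(\xi_n)}{\|w_{j+1}(\xi_n)\|}.
\]
The left side is still killed by \eqref{eq:mult}, applied to the $(j+1)$-st free position and any block. So multiplying the factor $S_s$ of $u_n$ by $\partial_\alpha\xi_n$ gives a vector of norm $o(1)$, uniformly in $s\le t$.

For $s\le t$, move the factor $S_s$ of $u_n$ to the front; it lies in $\cF\ot\cR_\infty$. Let $\omega_{n,s}$ be the partial trace of $u_nu_n^*$ over everything except $\cF$, and let $\omega_n=\frac1t\sum_{s\le t}\omega_{n,s}$. Since $V_0$ and $\cF$ are fixed finite-dimensional spaces, we may assume that $\xi_n\to\xi$ and $\omega_n\to\omega$. This proves (a).

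For (b), let $z$ be a unit vector in some $U_-^F$. The component of $w$ having $z$ in the $F$-factor at $n+1$ given positions transforms by the sign character, so it vanishes by (P1). Thus $w$ lies in the sum of the eigenspaces, with eigenvalue at most $n$, of the operator counting occurrences of $z$ in $S_1\cup\dots\cup S_t$. Contracting free positions preserves this property. Hence $t\tr(\omega_n\nu_{\BC z})\le n$. Sum over an orthonormal basis of $W'$ consisting of such vectors $z$, and use \eqref{eq:t}.

For (c), note that in the support of $v$ no two positions carry the same triple of three odd labels, by diagonal invariance. So the total number of odd labels is at most $2d+q^3$. Permutations preserve this number, so the bound also holds for $w$, and then for the blocks of $u_n$. Hence $t\tr(\omega_n\nu_W)\le2Kn+q^3$.
\end{proof}

\subsection{Last step: reading off the matrices}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
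Write $\xi=\xi_0+\Omega(y)$, where $\xi_0\in\BC[y]$ is a cubic form and $\Omega(y)\in\Lambda^2W$ is linear in $y$. Each term of $\Omega$ has one label from each of $A,B,C$. So the skew-symmetric maps $\Omega(y)\colon W^*\to W$ form a tripartite space $\cM$.

Take a nonzero $f\in\im\omega$. For even $\alpha$, the part of lowest exterior degree in Lemma~\ref{lem:limit}(a) gives $\partial_\alpha\xi_0=0$. Hence $\xi_0=0$, and so $\cM\ne0$.

For odd $\alpha$, the vectors $\partial_\alpha\Omega(y)$ span $\im\Omega(y)$. Thus $f(y)\in\Lambda W$ is killed by the wedge product with every vector of $\im\Omega(y)$. It is therefore divisible by the wedge product of any linearly independent vectors of that space. For $W'\subset W$, let $j(W')$ be the value of $\dim(\im\Omega(y)\cap W')$ at a generic $y$. Then $f$ lies in the sum of the eigenspaces of $\nu_{W'}$ with eigenvalue at least $j(W')$. This holds for all $f\in\im\omega$, so $j(W')\le\tr(\omega\nu_{W'})$. Taking $W'=W$ in Lemma~\ref{lem:limit}(c) gives the bound on $\rk\cM$. Part (b) gives
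\begin{equation}\label{eq:j}
(\rho-3\eps)\,j(W')\le\dim W'\quad\text{for all graded }W'.
\end{equation}

The function of $Q$ minimized in \eqref{eq:ncrk} is submodular. So sums of minimizers are minimizers, and there is a largest one, $Q\subset W^*$. The torus scaling the three summands of $W$ preserves $\cM$, because the blocks of \eqref{eq:tri} use disjoint variables. It therefore preserves $Q$. Hence $Q$, its annihilator $Q^\perp\subset W$, and $\cM Q$ are all graded.

By skew-symmetry, the image of $\im\Omega(y)$ in $W/Q^\perp=Q^*$ has the same dimension as $\Omega(y)Q$. The latter is contained in $\im\Omega(y)\cap\cM Q$. By \eqref{eq:j},
\[
\rk\cM\le j(Q^\perp)+j(\cM Q)\le\frac{\codim Q+\dim\cM Q}{\rho-3\eps}=\frac{\ncrk\cM}{\rho-3\eps}.\qedhere
\]
\end{proof}

\section{Locating the steps}\label{sec:steps}

We use Flanders' lemma \cite{Fl}: if a space of rank $k$ contains $\left(\begin{smallmatrix}I_k&0\\0&0\end{smallmatrix}\right)$, then each of its elements has the form $\left(\begin{smallmatrix}*&X\\Y&0\end{smallmatrix}\right)$ with $YX=0$. We also use that a space of noncommutative rank at least $p$ has a $p\times p$ submatrix of noncommutative rank $p$, as is clear over the free skew field.

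\begin{lemma}\label{lem:four}
A space of rank at most $4$ has noncommutative rank at most $6$.
\end{lemma}

\begin{proof}
Otherwise there is a space of $7\times7$ matrices of rank $4$ and noncommutative rank $7$. In Flanders' form, the spaces of $4\times3$ blocks $X$ and of $3\times4$ blocks $Y$ both have noncommutative rank $3$, hence rank at least $2$. Since $YX=0$, both have rank exactly $2$.

Up to changes of bases, the only space of rank $2$ and noncommutative rank $3$ is the space of skew-symmetric $3\times3$ matrices bordered by zeros \cite[Theorem 1.1]{EH}. So we may assume that $X$ has a zero row and $Y$ has a zero column. Our space then has the form
\[
\begin{pmatrix}*&*&X'\\ *&x&0\\Y'&0&0\end{pmatrix},
\]
where $X',Y'$ have size $3\times3$ and $x$ is a linear form. If $x=0$, four rows are supported in three columns, so the noncommutative rank is less than $7$. If $x\ne0$, the rank is at least $2+1+2$. Both cases are impossible.
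\end{proof}

\begin{lemma}\label{lem:log}
There is an absolute constant $c>0$ such that every space $\cM$ of rank $k\ge1$ satisfies $\ncrk\cM\le\big(2-c/\log(2k)\big)k$.
\end{lemma}

The proof starts with a normalization and a fourth moment, as in \cite{Lov}. We show that near equality produces many almost commuting projections, and then bound the dimension by Nayak's entropy argument \cite{Na}. A related dimension bound for almost anticommuting matrices appears in \cite{OsV}.

\begin{proof}
Let $p=\ncrk\cM$. We may assume that $\cM$ is spanned by $p\times p$ matrices $M_\alpha$. Full noncommutative rank means that this tuple is not in the null cone for $SL_p\times SL_p$, see \cite{IQS}. Passing to a vector of least norm in its orbit closure \cite{KN} and rescaling does not increase the rank, and it gives
\[
\sum_\alpha M_\alpha M_\alpha^*=\sum_\alpha M_\alpha^*M_\alpha=I .
\]
Write the rank of the new space as $(\frac12+\eta)p$. It suffices to show that $\eta\ge c_0/\log(2p)$ for an absolute constant $c_0>0$. We may assume $\eta\le10^{-4}$.

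Let $\tau=\tr/p$ and $\|X\|^2=\tau(X^*X)$. Let $M=\sum g_\alpha M_\alpha$ with independent standard complex Gaussians $g_\alpha$, and put $G=MM^*/2$. Let $P$ and $Q$ be the orthogonal projections onto $\im M$ and $\im M^*$. Wick's formula gives $\E G=I/2$ and $\E\tau(G^2)=1/2$. Since $PG=G$,
\begin{equation}\label{eq:PG}
\E\|P-G\|^2=\eta .
\end{equation}

\emph{Almost commuting projections.} Flanders' lemma gives $(1-P)M_\alpha(1-Q)=0$ almost surely. Thus $X_\alpha:=PM_\alpha Q$ equals $PM_\alpha+M_\alpha Q-M_\alpha$, and
\[
\sum_\alpha\|X_\alpha\|^2=\tau(P)+\tau(Q)-1=2\eta .
\]
Let $M',G',P'$ be an independent copy of $M,G,P$, and put $X=PM'Q$. Then $2[P,G']=XM'^*-M'X^*$. Averaging over $M'$ by Wick's formula,
\[
\E\|XM'^*\|^2=\Big\|\sum_\alpha X_\alpha M_\alpha^*\Big\|^2+\sum_\alpha\|X_\alpha\|^2\le4\eta,
\]
because the block column formed by the $M_\alpha^*$ is an isometry. So $\E\|[P,G']\|^2\le4\eta$. Together with \eqref{eq:PG} and $\|[P,Y]\|\le\|Y\|$, this gives
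\begin{equation}\label{eq:comm}
\E\|[P,P']\|^2\le9\eta .
\end{equation}

Now draw independent copies $P_1,\dots,P_L$ of $P$, where $L$ is any positive integer with $L\eta\le1/3600$. Starting from the density matrix $I/p$, measure these projections in turn. That is, from a density matrix $\varsigma$ the outcome $x_i=1$ occurs with probability $\tr(\varsigma P_i)$, and $\varsigma$ is replaced by the normalization of $P_i\varsigma P_i$. The outcome $x_i=0$ is defined in the same way using $1-P_i$. Averaged over the outcomes, the density matrix remains $I/p$ at every stage.

\emph{Each outcome can be recovered.} Let $x_i'$ be the result of measuring $P_i$ again on the final density matrix. The map $Y\mapsto P'YP'+(1-P')Y(1-P')$ is an orthogonal projection that moves $Y$ by the distance $\|[Y,P']\|$. Its expectation $\Delta$ satisfies $0\le\Delta\le1$. With $R=2P-1$, inequality \eqref{eq:comm} gives
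\[
1-2\Pr(x_i'\ne x_i)=\E\ip R{\Delta^{L-i}R}\ge1-L\,\E\ip R{(1-\Delta)R}\ge1-36L\eta .
\]
Hence $\Pr(x_i'\ne x_i)\le1/200$.

\emph{Each outcome is uncertain.} Let $\varsigma$ be the density matrix before step $i$. Put $y=\tr(\varsigma P_i)$ and $z=\tr(\varsigma G_i)$. Then $\E y=\frac12+\eta$, and $\E|y-z|\le\sqrt\eta$ by \eqref{eq:PG}. Given $\varsigma$, the number $z$ is a positive semidefinite Hermitian form in Gaussians whose eigenvalues $\mu_j$ sum to $1/2$. The conditional mean of $e^{-6z}$ is therefore $\prod_j(1+6\mu_j)^{-1}\le1/4$. Since $1-y\le e^{-6y}+6y(1-y)$ on $[0,1]$,
\[
6\,\E y(1-y)\ge\tfrac14-\eta-6\sqrt\eta\ge\tfrac3{16}.
\]
The binary entropy satisfies $H(y)\ge4y(1-y)$. So the entropy of $x_i$, given the projections and the earlier outcomes, is at least $1/8$.

\emph{Counting bits.} Holevo's theorem \cite[Theorem 12.1]{NC} bounds the information that a measurement yields about the index of a mixture $\sum p_x\varsigma_x$ by $S(\sum p_x\varsigma_x)-\sum p_xS(\varsigma_x)$, where $S$ is the von Neumann entropy. Apply it to the final density matrix, conditioned on the projections and on $x_1,\dots,x_{i-1}$, with index $x_i$ and measurement $P_i$. By Fano's inequality, also conditioning on $x_i$ lowers the expected entropy by at least $1/8-H(1/200)\ge1/16$.

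The entropy starts at $\log_2p$ and is never negative, so $L\le16\log_2p$. As this holds for every admissible $L$, we obtain $\eta\ge1/\big(3600(16\log_2p+1)\big)$.
\end{proof}

Proposition~\ref{prop:steps} follows from Examples~\ref{ex:skew} and~\ref{ex:koszul} and the two lemmas; note that Lemma~\ref{lem:log} gives $\ncrk\cM\le3$ in rank $2$.

To obtain \eqref{eq:exp}, take $p=\lfloor1/\eps\rfloor$ for the upper bound. For the lower bound, let $\kappa$ be the largest integer with $\rho_\kappa<2-\eps$. Then $\kappa\ge2$ and $4\log\kappa\ge\log(4\kappa+4)\ge c/\eps$. By Theorem~\ref{thm:main}(ii), $d(n,r)\ge\kappa r$ for large $n$.

\section{Review of the method and of the small cases}

The use of even variables for long rows and odd variables for long columns comes from the asymptotic representation theory of symmetric groups \cite{VK,BR}. Neretin \cite{Ne} studies representations of three copies of the infinite symmetric group built from powers of a single three-way tensor. Section~\ref{sec:main} can be read as saying that the leading term of an equation of linear degree is forced to be of this kind in the limit, once $\rho>1$.

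The degrees found in \cite{HIL} are $19=3\cdot6+1$ for border rank $6$ in format $4\times4\times4$, and $105=13\cdot8+1$ for border rank $8$ in format $3\times5\times7$. Both have the form $\kappa r+1$. Theorem~\ref{thm:main} shows that, up to $o(r)$ and away from the steps, this is the rule in large cubic formats when $\rho<2$. It does not recover these two numbers, since the proof uses compactness and gives no explicit threshold for $n$. It also compares only degrees: it does not say that a tensor separated from $\sigma_r$ by some equation is separated by one of our Pfaffians.

We do not know the limit when $\rho$ is one of the $\rho_\kappa$, nor whether the error $o(r)$ can be removed when $\rho>3/2$. Determining $\rho_\kappa$ is a finite problem for each $\kappa$, since one may pass to a principal submatrix of size at most $8\kappa$. The first open value is $\rho_3$.

\begin{thebibliography}{99}

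\bibitem{BR} A. Berele and A. Regev, \emph{Hook Young diagrams with applications to combinatorics and to representations of Lie superalgebras}, Adv. Math. \textbf{64} (1987), 118--175.

\bibitem{Buc} J. Buczy\'nski, \emph{Cactus barriers}, arXiv:2602.11309.

\bibitem{BI} P. B\"urgisser and C. Ikenmeyer, \emph{Explicit lower bounds via geometric complexity theory}, STOC 2013, 141--150.

\bibitem{CKMR} M. Christandl, R. K\"onig, G. Mitchison and R. Renner, \emph{One-and-a-half quantum de Finetti theorems}, Comm. Math. Phys. \textbf{273} (2007), 473--498.

\bibitem{DM} H. Derksen and V. Makam, \emph{On non-commutative rank and tensor rank}, arXiv:1606.06701.

\bibitem{DoM} M. Dole\v z\'alek and M. Micha\l ek, \emph{Nonlinear methods for tensors: determinantal equations for secant varieties beyond cactus}, arXiv:2602.12762.

\bibitem{EGOW} K. Efremenko, A. Garg, R. Oliveira and A. Wigderson, \emph{Barriers for rank methods in arithmetic complexity}, ITCS 2018, 1:1--1:19.

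\bibitem{EH} D. Eisenbud and J. Harris, \emph{Vector spaces of matrices of low rank}, Adv. Math. \textbf{70} (1988), 135--155.

\bibitem{Fl} H. Flanders, \emph{On spaces of linear transformations with bounded rank}, J. London Math. Soc. \textbf{37} (1962), 10--16.

\bibitem{FR} M. Fortin and C. Reutenauer, \emph{Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank}, S\'em. Lothar. Combin. \textbf{52} (2004), B52f.

\bibitem{HIL} J. D. Hauenstein, C. Ikenmeyer and J. M. Landsberg, \emph{Equations for lower bounds on border rank}, arXiv:1305.0779.

\bibitem{IQS} G. Ivanyos, Y. Qiao and K. V. Subrahmanyam, \emph{Non-commutative Edmonds' problem and matrix semi-invariants}, Comput. Complexity \textbf{26} (2017), 717--763.

\bibitem{KM} P. Kaski and M. Micha\l ek, \emph{A universal sequence of tensors for the asymptotic rank conjecture}, arXiv:2404.06427.

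\bibitem{KN} G. Kempf and L. Ness, \emph{The length of vectors in representation spaces}, Lecture Notes in Math. 732, Springer, 1979, 233--243.

\bibitem{KV} M. Kumar and B. L. Volk, \emph{A polynomial degree bound on equations for non-rigid matrices and small linear circuits}, arXiv:2003.12938.

\bibitem{La} J. M. Landsberg, \emph{Nontriviality of equations and explicit tensors in $\BC^m\ot\BC^m\ot\BC^m$ of border rank at least $2m-2$}, J. Pure Appl. Algebra \textbf{219} (2015), 3677--3684.

\bibitem{LM} J. M. Landsberg and L. Manivel, \emph{On the ideals of secant varieties of Segre varieties}, Found. Comput. Math. \textbf{4} (2004), 397--422.

\bibitem{LO} J. M. Landsberg and G. Ottaviani, \emph{New lower bounds for the border rank of matrix multiplication}, arXiv:1112.6007.

\bibitem{Lov} B. Lovitz, \emph{Explicit tensors beyond the linear flattening barrier}, arXiv:2610.08504.

\bibitem{Na} A. Nayak, \emph{Optimal lower bounds for quantum automata and random access codes}, FOCS 1999, 369--376.

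\bibitem{Ne} Yu. A. Neretin, \emph{Infinite tri-symmetric group, multiplication of double cosets, and checker topological field theories}, Int. Math. Res. Not. (2012), 501--523.

\bibitem{NC} M. A. Nielsen and I. L. Chuang, \emph{Quantum computation and quantum information}, Cambridge University Press, 2000.

\bibitem{OV} A. Okounkov and A. Vershik, \emph{A new approach to representation theory of symmetric groups}, Selecta Math. \textbf{2} (1996), 581--605.

\bibitem{OsV} D. Ostrev and T. Vidick, \emph{Entanglement of approximate quantum strategies in XOR games}, Quantum Inf. Comput. \textbf{18} (2018), 617--631.

\bibitem{VK} A. M. Vershik and S. V. Kerov, \emph{Asymptotic theory of characters of the symmetric group}, Funct. Anal. Appl. \textbf{15} (1981), 246--255.

\end{thebibliography}
\end{document}
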